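# The MMD Posterior Bootstrap at All Length Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MMD posterior bootstrap is a Bayesian method for simulators whose robustness is usually attributed to its bounded kernel. To avoid choosing a length scale, one can add up Gaussian kernels over $I$ length scales, but the known error bounds then grow like $\sqrt I$. In this paper, we ask whether robustness is really lost as length scales are added. We show that it is not, provided that each model distribution, taken separately, occupies a limited range of scales. We prove a minimax optimal bound that stays finite at $I=\infty$, where the kernel becomes $-\log\|x-y\|$ and has nothing to tune. We then determine, up to universal constants and for every mixture of Gaussian kernels, how far the breakdown point falls short of $1/2$ in the Gaussian location-scale model, uniformly in the unknown scale. The logarithmic kernel attains $1/2$. Bounded mixtures, the energy distance and the median heuristic do not.

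## 1 INTRODUCTION

Simulator-based models are often fitted to data that contain outliers. Dellaporta et al. (2022) address this by drawing a distribution from a Dirichlet process posterior and projecting it onto the model in maximum mean discrepancy (MMD). For a kernel bounded by one, they prove that a fraction $\epsilon$ of outliers adds at most $4\epsilon$ to their error bound.

The method needs a length scale, and their three experiments obtain one in three ways. The first uses the median heuristic and the second a fixed value. The third, a toggle-switch model, adds up eleven Gaussian kernels with length scales between 1 and 1000. This raises a simple question: why stop at eleven? A sum over all length scales would remove the choice altogether. However, a sum of $I$ kernels is only bounded by $I$, so the guarantee becomes $4\epsilon\sqrt I$ and says nothing in the limit.

Our contribution is to show that, for a large class of models, this limit is as robust as possible. Firstly, we replace $I$ by a quantity that measures the range of scales in a single model distribution, however many scales the whole model covers. The resulting rate is minimax optimal. Secondly, we characterise the mixtures of Gaussian kernels with breakdown point $1/2$, and find that all of them are unbounded. Thirdly, for the limiting kernel we compute exactly how much posterior mass a given number of outliers can carry away.

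The main results rest on one observation. The effect of an outlier is governed by the oscillation of the witness function between two model distributions, which is usually bounded by a multiple of their MMD. At all but a few length scales, it is essentially bounded by the *squared* MMD, and this can be absorbed into the objective.

Section 2 reviews the method and related work, and Section 3 extends it to infinitely many length scales. Section 4 states our results and Section 5 applies them to examples. The proofs are in Appendix B.

## 2 BACKGROUND

Data take values in $\mathbb R^d$ and the model is $\{\mathbb P_\theta:\theta\in\Theta\}$. For $l>0$, let $k_l(x,y)=\exp(-\|x-y\|^2/(2l^2))$, with reproducing kernel Hilbert space $\mathcal H_l$ and norm $\|\cdot\|_l$. We write $\mu^l_{\mathbb P}=\int k_l(x,\cdot)\,\mathbb P(dx)$ and $\mathrm{MMD}_l(\mathbb P,\mathbb Q)=\|\mu^l_{\mathbb P}-\mu^l_{\mathbb Q}\|_l$.

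### 2.1 The MMD Posterior Bootstrap

Given data $x_{1:n}$, a concentration $\alpha\ge0$, a centering measure $\mathbb F$ and a truncation level $T$, draw $\tilde x_{1:T}$ independently from $\mathbb F$ and set

$$\mathbb P=\sum_{i=1}^nw_i\delta_{x_i}+\sum_{i=1}^T\tilde w_i\delta_{\tilde x_i},\qquad (w,\tilde w)\sim\mathrm{Dir}\big(1,\dots,1,\tfrac\alpha T,\dots,\tfrac\alpha T\big).$$

The second sum is absent when $\alpha=0$, and the law of $\mathbb P$ is denoted by $\hat\nu$. A posterior sample is a minimiser $\theta^*(\mathbb P)$ of the MMD between $\mathbb P$ and $\mathbb P_\theta$. This combines nonparametric learning (Lyddon et al., 2018; Fong et al., 2019) with minimum MMD estimation (Briol et al., 2019; Chérief-Abdellatif and Alquier, 2022).

### 2.2 Choosing the Length Scale

Sums of Gaussian kernels are common in generative modelling (Li et al., 2015). Briol et al. (2019) examine the efficiency and influence functions of single kernels and of mixtures in Gaussian models. Chérief-Abdellatif and Alquier (2022) obtain finite-sample bounds for a Gaussian mean by matching the length scale to a known variance. Schrab et al. (2023) aggregate over length scales for testing, and Kang et al. (2026) vary the length scale during optimisation.

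The logarithmic kernel is classical in potential theory, and Aslan and Zech (2005) use it for two-sample tests. We are not aware of a contamination bound for minimum MMD estimation that is uniform in the number of length scales.

### 2.3 Breakdown Points

The closest precedent for our characterisation is due to Huber (1984). He showed that redescending M-estimators of location attain breakdown point $1/2$ when the loss is unbounded, and typically fall short when it is bounded. Mizera and Müller (2002) study breakdown for Cauchy-type likelihoods with unknown scale. Singh (1998) relates the breakdown of bootstrap quantiles to binomial probabilities, an idea that we reuse for Dirichlet weights.

## 3 METHODOLOGY

A *ladder* is a non-zero measure $\Lambda$ on $(0,\infty)$ that gives finite mass $\Lambda_j=\Lambda([2^j,2^{j+1}))$ to each octave, $j\in\mathbb Z$. Its total mass $I$ may be infinite. We define

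$$\mathrm{MMD}^2_\Lambda(\mathbb P,\mathbb Q)=\int\mathrm{MMD}_l^2(\mathbb P,\mathbb Q)\,\Lambda(dl).$$

When $I<\infty$, this is the squared MMD of the kernel $\int k_l\,\Lambda(dl)$, whose maximum is $I$. Finite sums of Gaussian kernels have this form, as do the Laplace, Matérn and inverse multiquadric kernels.

When $I=\infty$, the distance from a discrete $\mathbb P$ to the model may be infinite. We therefore fix any $\theta^\circ\in\Theta$ and let $\theta^*(\mathbb P)$ minimise

$$L_{\mathbb P}(\theta)=\int\big[\mathrm{MMD}_l^2(\mathbb P,\mathbb P_\theta)-\mathrm{MMD}_l^2(\mathbb P,\mathbb P_{\theta^\circ})\big]\,\Lambda(dl).\tag{1}$$

The rest of the algorithm is unchanged.

The *flat ladder* $\Lambda(dl)=dl/l$ treats all octaves alike. It corresponds to the kernel $-\log\|x-y\|$ and to the loss

$$S(x,\theta)=2\,\mathbb E\log\|x-Y\|-\mathbb E\log\|Y-Y'\|,\qquad Y,Y'\overset{iid}\sim\mathbb P_\theta .$$

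This loss can be estimated by simulation. A change of units only adds a constant to it, so the posterior does not depend on the units of the data.

If smooth stochastic gradients are needed, one can use $-\frac12\log(a^2+\|x-y\|^2)$ instead. Its ladder is $e^{-a^2/(2l^2)}dl/l$, and Theorem 4 below covers it uniformly in $a$.

## 4 THEORY

Throughout, $C,c$ and $C_0$ are positive universal constants. In particular, they do not depend on $d$. We say that the law of $Y$ has *spread* at most $b\ge1$, with *centre* $m$ and *scale* $s>0$, if

$$\Pr(\|Y-x\|\le r)\le2(r/s)^{1/b},\qquad\Pr(\|Y-m\|>r)\le2(s/r)^{1/b}\tag{2}$$

for all $x\in\mathbb R^d$ and $r>0$. Informally, the law occupies about $b$ octaves around $s$. It need not have a density or a mean.

**Standing Assumption 1.** Every $\mathbb P_\theta$ is the average of $K$ distributions, each of spread at most $b$.

The centres and scales of the components are unrestricted, and so is the size of $\Theta$. The main case is $K=1$, where we fix a centre $m_\theta$ and a scale $s_\theta$ for each $\theta$.

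**Standing Assumption 2.** The data $x_{1:n}$ are obtained from $y_{1:n}\overset{iid}\sim\tilde{\mathbb P}$ by replacing a fraction $\epsilon$ of the points.

The target $\tilde{\mathbb P}$ is arbitrary. The replacements may depend on the whole sample and their number may be random, so Huber's contamination model is included.

**Proposition 3.** *If $\Lambda_j\le1$ for all $j$, then (1) converges absolutely for every $\mathbb P$. For the flat ladder, $L_{\mathbb P}(\theta)=\int[S(x,\theta)-S(x,\theta^\circ)]\,\mathbb P(dx)$. If also $K=1$, then*

$$\Big|S(x,\theta)-\log\frac{s_\theta^2+\|x-m_\theta\|^2}{s_\theta}\Big|\le Cb .$$

Up to a bounded term, the logarithmic kernel thus scores every such simulator by a Cauchy-type log-likelihood. For the univariate Cauchy model the difference is constant. This agrees with the Hilbert space embedding of the Cauchy Kullback–Leibler divergence in Nielsen and Okamura (2021).

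### 4.1 Generalisation Error

Rescaling $\Lambda$ does not change the posterior, so we normalise by the mass per octave. The toggle-switch kernel, for example, has at most two length scales per octave and should be divided by two.

**Theorem 4.** *Suppose that $\Lambda_j\le1$ for all $j$. For $u>0$, let*

$$\zeta=\epsilon+\frac{\alpha}{\alpha+n}+\frac{C_0+\sqrt{2u}}{\sqrt n}.$$

*The following holds with probability at least $1-2e^{-u}$ over the data and $\mathbb P\sim\hat\nu$. If $K\zeta<1/2$, then all $\theta,\theta'$ with $L_{\mathbb P}(\theta)\le L_{\mathbb P}(\theta')$ satisfy*

$$\mathrm{MMD}_\Lambda(\tilde{\mathbb P},\mathbb P_\theta)\le\frac{1+2K\zeta}{1-2K\zeta}\,\mathrm{MMD}_\Lambda(\tilde{\mathbb P},\mathbb P_{\theta'})+\frac{CK\zeta}{1-2K\zeta}\sqrt{\min\{I,\ b\log(1/\zeta)\}} .$$

When a minimiser exists, we may take $\theta=\theta^*(\mathbb P)$ and the infimum over $\theta'$. The statement also applies to an imperfect optimiser, provided that it does as well as $\theta'$.

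For fixed $\alpha$, Corollary 5 of Dellaporta et al. (2022) gives a remainder of order $(\epsilon+n^{-1/2})\sqrt I$. The distance between two fixed model distributions stays bounded as $I$ grows, so that bound eventually cannot tell them apart. Theorem 4 remains informative at $I=\infty$.

For the flat ladder, it also controls every Gaussian kernel at once. Indeed, the Fourier representation of the MMD shows that $l^{-d}\,\mathrm{MMD}_l^2$ is non-increasing in $l$. Integrating over length scales below $l$ gives $\sup_l\mathrm{MMD}_l\le\sqrt d\,\mathrm{MMD}_\Lambda$.

The next result shows that the rate is optimal for fixed $K$, including its dependence on $b$ and the logarithm.

**Theorem 5.** *Suppose that $\Lambda_j\le1$ for all $j$, and that $\Lambda_j\ge1/2$ for $J$ consecutive values of $j$. Let $b\ge10$, $\epsilon\in[0,1/2)$ and $\zeta=\max\{\epsilon,n^{-1/2}\}$. For every possibly randomised estimator $\hat{\mathbb P}$, there are a distribution $\tilde{\mathbb P}$ of spread at most $b$ and a distribution $\mathbb Q$ such that, for $x_{1:n}\overset{iid}\sim(1-\epsilon)\tilde{\mathbb P}+\epsilon\mathbb Q$,*

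$$\mathrm{MMD}_\Lambda(\tilde{\mathbb P},\hat{\mathbb P})\ge c\,\zeta\sqrt{\min\{J,\ b\log(1/\zeta)\}}$$

*with probability at least $1/24$.*

Taking $b$ large shows that the factor $\sqrt I$ cannot be avoided without some assumption on the model.

### 4.2 Breakdown Point

We now let $K=1$ and allow an arbitrary ladder. We compare parameters through the unit-free ratio

$$\rho(\theta,\theta')=\frac{\max\{s_\theta,s_{\theta'},\|m_\theta-m_{\theta'}\|\}}{\min\{s_\theta,s_{\theta'}\}}.$$

A ladder *withstands* $\epsilon$ if there is an $R<\infty$ such that

$$\inf_{\theta\in\Theta}L_{\mathbb P}(\theta)=\inf_{\rho(\theta,\theta_0)\le R}L_{\mathbb P}(\theta)$$

for every $\theta_0$ and every $\mathbb P=(1-\epsilon)\mathbb P_{\theta_0}+\epsilon\mathbb Q$ for which (1) converges absolutely. The *uniform breakdown point* $\epsilon^*(\Lambda)$ is the supremum of such $\epsilon\in[0,1/2)$. Uniformity in $\theta_0$ expresses that the scale of the data is unknown. We stop at $1/2$ because an equal mixture of two model distributions does not reveal which half is clean.

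The breakdown point turns out to be governed by

$$\kappa(\Lambda)=\lim_{N\to\infty}\ \sup_{j\in\mathbb Z}\ \frac{\max\{\Lambda_j,\Lambda_{j+N}\}}{\Lambda_j+\dots+\Lambda_{j+N}},$$

where $0/0=1$. This is the largest share of a long stretch of the ladder that one of its ends can carry. The limit exists because the supremum is non-increasing in $N$.

**Theorem 6.** *(i) If $\epsilon<1/2-Cb\,\kappa(\Lambda)$, then (1) always converges absolutely and $\Lambda$ withstands $\epsilon$. Moreover, $R$ can be chosen so that $L_{\mathbb P}(\theta)>L_{\mathbb P}(\theta_0)$ whenever $\rho(\theta,\theta_0)>R$.*

*(ii) In the Gaussian model $\mathbb P_{m,s}=\mathcal N(m,(s^2/d)\,\mathrm{Id})$, with $m\in\mathbb R^d$ and $s>0$, every ladder with $\int\min\{l^d,l^{-2}\}\,\Lambda(dl)<\infty$ satisfies*

$$\frac{\kappa(\Lambda)}{180}\ \le\ \frac12-\epsilon^*(\Lambda)\ \le\ C\kappa(\Lambda).$$

The integrability condition ensures that Gaussians are at finite distance from one another. Hence $\epsilon^*=1/2$ in the Gaussian model exactly when $\kappa=0$, and in that case $\epsilon^*=1/2$ in every model of bounded spread. This applies to the flat ladder and to the sum over all dyadic length scales. The usual choices do worse.

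**Corollary 7.** *In the Gaussian model of Theorem 6:*

1. *If $I<\infty$, then $\epsilon^*<1/2$. If $\Lambda$ has finitely many length scales, then $\epsilon^*=0$.*
2. *For $\beta\in(-d,2)\setminus\{0\}$, the kernel $-\|x-y\|^\beta/\beta$, whose ladder is proportional to $l^{\beta-1}dl$, has $1-2\epsilon^*\ge|2^{\beta/2}-1|$. In particular, the energy distance has $\epsilon^*\le1-1/\sqrt2\approx0.29$.*
3. *If $k_l$ is used with $l$ equal to the median of $\|X-X'\|$ for $X,X'\overset{iid}\sim\mathbb P$, then no $\epsilon>1-1/\sqrt2$ is withstood.*

### 4.3 Posterior Mass Lost to Outliers

Even a minority of outliers occasionally receives most of the Dirichlet weight. For the flat ladder, this is the only way in which they can move a draw arbitrarily far. Let $\Theta_R=\{\theta:\max\{\|m_\theta\|,s_\theta\}\le R\}$. We say that $\mathbb P$ *escapes* $\Theta_R$ if $\inf_{\Theta\setminus\Theta_R}L_{\mathbb P}\le\inf_{\Theta_R}L_{\mathbb P}$.

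**Theorem 8.** *Take the flat ladder, $\alpha=0$ and $K=1$, and suppose that $(m_\theta,s_\theta)$ takes every value in $\mathbb R^d\times(0,\infty)$. For $1\le r<n$ and any fixed $x_{r+1:n}$,*

$$\lim_{R\to\infty}\ \sup_{x_{1:r}}\ \hat\nu\big(\mathbb P\text{ escapes }\Theta_R\big)=2^{-(n-1)}\sum_{i=0}^{r-1}\binom{n-1}{i}.$$

The answer does not depend on the simulator, the dimension or the clean data. It is exponentially small in $n$ when $r/n$ is bounded above by a constant less than $1/2$.

## 5 EXAMPLES

### 5.1 Gaussian Location-Scale Model

The law $\mathbb P_{m,s}$ has spread at most one in every dimension. Indeed,

$$\Pr(\|Y-x\|\le r)\le e^{1/2}\,\mathbb Ek_r(Y,x)\le e^{1/2}\big(1+s^2/(dr^2)\big)^{-d/2}\le2r/s,$$

and Markov's inequality gives the second half of (2). In this model, the logarithm in Theorem 4 can be removed.

**Corollary 9.** *Take the flat ladder and $\tilde{\mathbb P}=\mathbb P_{m_0,s_0}$, let $\zeta$ be as in Theorem 4, and fix $\zeta_0<1/2$. With probability at least $1-2e^{-u}$, if $\zeta\le\zeta_0$, then every $(m,s)$ with $L_{\mathbb P}(m,s)\le L_{\mathbb P}(m_0,s_0)$ satisfies*

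$$\|m-m_0\|+|s-s_0|\le A\,s_0\,\zeta,$$

*where $A$ depends only on $\zeta_0$.*

For the mean, this is the order that Chérief-Abdellatif and Alquier (2022) obtain by tuning the kernel to a known variance. Here the variance is unknown and there is no tuning.

### 5.2 Simulator-based Models

Suppose that (2) holds with a constant $A\ge2$ in place of 2, and an exponent $a\le1$ in place of $1/b$. Raising both bounds to the power $1/\log_2A$ shows that the spread is at most $(\log_2A)/a$.

**G-and-k distribution.** Up to location and scale, the simulator is $h(z)=(1+0.8\tanh(gz/2))(1+z^2)^kz$, with $z$ standard normal and $k\ge0$. Since $|(y\tanh y)'|\le1.2$, we have $h'\ge0.04$, so the density is at most 10. Also $|h(z)|\le1.8(1+z^2)^{k+1}$, which gives $\Pr(|h(z)|>r)\le2(1.8/r)^{1/(k+1)}$. The spread is therefore at most $5(k+1)$. Only the kurtosis parameter needs an upper bound.

**Polynomial simulators.** Let $Y=G_\theta(U)$ be non-constant, with $U$ log-concave and $G_\theta$ polynomial of degree at most $q$. Take $m=\mathbb EY$ and $s^2=\mathbb E\|Y-m\|^2$. Carbery and Wright (2001, Theorem 8) show that $\Pr(|p(U)|\le t)\le Cq'(t/\mathbb E|p(U)|)^{1/q'}$ for every real polynomial $p$ of degree at most $q'$. We apply this to $p=\|G_\theta-x\|^2$, whose mean is at least $s^2$, and use Markov's inequality for the tail. The spread is then at most $Cq\log(2q)$. In particular, our results cover the model of *all* log-concave laws other than point masses, with universal constants.

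**Mixtures.** Theorem 4 covers equally weighted mixtures of $K$ Gaussians, however different their variances and however distant their means. The threshold $1/(2K)$ is sharp for the flat ladder. If a draw has an atom of weight $\eta>1/(2K)$, shrinking one component onto it changes the objective by $(K^{-2}-2\eta/K)\log(1/s)+O(1)$, which tends to $-\infty$.

## 6 CONCLUSION

For models of bounded spread, the error of the MMD posterior bootstrap stays under control however many length scales are added. The limit is a method without kernel tuning whose uniform breakdown point is $1/2$. In the Gaussian location-scale model, no bounded mixture of Gaussian kernels achieves this.

Our results concern the exact objective. We have not analysed the simulation error or the optimiser, and the constants are not optimised. Mixtures with freely varying weights also remain open when their components may be arbitrarily far apart in location or scale.

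# Supplementary Material

## A NOTATION

For $f\in\mathcal H_l$, let $N_l(f)=\max\{\|f\|_l,\ \sup f-\inf f\}$. Since $0\le k_l\le1$, we have

$$N_l(f)\le\sqrt2\,\|f\|_l,\qquad N_l(k_l(x,\cdot))=1,\qquad\mathrm{MMD}_l\le\sqrt2 .$$

For a pair $\theta,\theta'$, the witness function is $f_l=\mu^l_{\mathbb P_\theta}-\mu^l_{\mathbb P_{\theta'}}$. The two distributions have $2K$ components in total, and $\underline s$ is the smallest of their scales. The *exceptional set* $\mathcal E$ consists of the $2K$ scales and of those distances between centres that exceed $\underline s$. It has at most $3K^2$ elements. We put

$$\bar s=\max\mathcal E,\qquad\psi(l)=\max_{r\in\mathcal E}\ \min\{l/r,\ r/l\}^{1/(2b)}.$$

When $K=1$, $\bar s/\underline s=\rho(\theta,\theta')$.

Finally, $\xi$ is an independent variable with $\Pr(\xi>r)=e^{-r^2/2}$. Thus $k_l(x,y)=\Pr(\|x-y\|\le l\xi)$ and $\mathbb E\xi=\mathbb E\xi^{-1}=\sqrt{\pi/2}$.

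## B PROOFS

### B.1 The Witness Function Across Length Scales

We first show that a distribution is nearly invisible below its scale, and looks like a point mass above it.

**Lemma 10.** *If $\mathbb P$ satisfies (2), then $\|\mu^l_{\mathbb P}-1_{\{l\ge s\}}k_l(m,\cdot)\|_l^2\le6\min\{l/s,s/l\}^{1/b}$.*

*Proof.* Jensen's inequality gives $\mathbb E\xi^{\pm1/b}\le3/2$. For $l<s$,

$$\|\mu^l_{\mathbb P}\|_l^2=\Pr(\|Y-Y'\|\le l\xi)\le3(l/s)^{1/b}.$$

For $l\ge s$, by Jensen's inequality again,

$$\|\mu^l_{\mathbb P}-k_l(m,\cdot)\|_l^2\le2\,\mathbb E[1-k_l(Y,m)]=2\Pr(\|Y-m\|>l\xi)\le6(s/l)^{1/b}.\qquad\square$$

The next lemma is the observation described in the introduction.

**Lemma 11.** *For all $\theta,\theta'$ and $l>0$:*

- *(a) $N_l(f_l)\le K\|f_l\|_l^2+42K\psi(l)$.*
- *(b) If $l\notin[\underline s,\bar s)$, then $\|f_l\|_l\le7\psi(l)$.*
- *(c) If $K=1$ and $l\in[\underline s,\bar s)$, then $\|f_l\|_l^2\ge1-32\psi(l)$.*

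*Proof.* Write $\psi=\psi(l)$. All three claims are trivial if $\psi\ge1/2$, so assume $\psi<1/2$.

Call a component *active* if its scale is at most $l$. The distance between two active centres either belongs to $\mathcal E$ or is at most $\underline s\le\psi l$. In both cases, it is at most $\psi l$ or at least $l/\psi$. Because $2\psi l<l/\psi$, being within distance $\psi l$ is an equivalence relation on the active centres.

Choose a centre $z_i$ in each class. Let $Kq_i$ be the number of active components of $\mathbb P_\theta$ in that class, minus the number for $\mathbb P_{\theta'}$. Put $g=\sum_iq_ik_l(z_i,\cdot)$, and note that $\sum_i|q_i|\le2$. Lemma 10 and the inequality $\|k_l(m,\cdot)-k_l(z,\cdot)\|_l\le\|m-z\|/l$ give

$$\|f_l-g\|_l\le2(\sqrt6+1)\psi\le7\psi .$$

For $i\ne j$ we have $k_l(z_i,z_j)\le e^{-1/(2\psi^2)}\le\psi$, so $\|g\|_l^2$ is within $4\psi$ of $\sum_iq_i^2$. Since $\|f_l\|_l+\|g\|_l\le4$, it follows that

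$$\Big|\,\|f_l\|_l^2-\sum_iq_i^2\,\Big|\le32\psi.\tag{3}$$

Each $Kq_i$ is an integer, so $|q_i|\le Kq_i^2$. Hence

$$N_l(f_l)\le\sum_i|q_i|+7\sqrt2\,\psi\le K\sum_iq_i^2+10\psi,$$

and (3) gives (a).

If $l<\underline s$, no component is active. If $l\ge\bar s$, all are active and lie in one class. In both cases $g=0$, which gives (b).

In the situation of (c), either exactly one component is active, or both are active and their centres are at distance $\bar s>l$. Thus $\sum_iq_i^2\ge1$, and (3) applies. $\square$

Suppose that $\int\psi\,d\Lambda<\infty$ for every pair of parameters. By (b), $\|f_l\|_l$ and $\|f_l\|_l^2$ are integrable. The integrand of (1) is at most $2\sqrt2\,\|f_l\|_l$ in absolute value, with $\theta'=\theta^\circ$, so (1) converges absolutely. Expanding the squares gives

$$L_{\mathbb P}(\theta)-L_{\mathbb P}(\theta')=\mathrm{MMD}_\Lambda^2(\tilde{\mathbb P},\mathbb P_\theta)-\mathrm{MMD}_\Lambda^2(\tilde{\mathbb P},\mathbb P_{\theta'})-2\iint f_l\,d(\mathbb P-\tilde{\mathbb P})\,\Lambda(dl)\tag{4}$$

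whenever $\mathrm{MMD}_\Lambda(\tilde{\mathbb P},\mathbb P_{\theta'})<\infty$.

Now let $\Lambda_j\le1$ for all $j$, and $0<t\le1$. Each function in the maximum defining $\psi$ exceeds $t$ on a range of $4b\log_2(1/t)$ octaves. Outside this range, it falls by a factor $2^{-1/(2b)}$ per octave. Summing over $\mathcal E$ gives

$$\Lambda(\psi>t)\le CK^2b\log(2/t),\qquad\int_{\{\psi\le t\}}\psi\,d\Lambda\le CK^2bt.\tag{5}$$

### B.2 Proposition 3

Absolute convergence follows from (5) with $t=1$.

The integral $c_1=\int(e^{-r^2/(2l^2)}-1_{\{l\ge r\}})\,dl/l$ converges absolutely and does not depend on $r>0$. Therefore $\int(e^{-r^2/(2l^2)}-1_{\{l\ge1\}})\,dl/l=c_1-\log r$, and the corresponding absolute integral is at most $C+|\log r|$. By (2), $\log\|x-Y\|$ and $\log\|Y-Y'\|$ are integrable. Fubini's theorem now gives

$$S(x,\theta)-c_1=\int\Big[\|\mu^l_{\mathbb P_\theta}\|_l^2-2\mu^l_{\mathbb P_\theta}(x)+1_{\{l\ge1\}}\Big]\frac{dl}l.\tag{6}$$

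The integrands for $\theta$ and $\theta^\circ$ differ by at most $4\|f_l\|_l$. We may thus integrate their difference against $\mathbb P$ in either order, which gives the formula for $L_{\mathbb P}$.

Let $K=1$. By Lemma 10, replacing $\mu^l_{\mathbb P_\theta}$ by $1_{\{l\ge s_\theta\}}k_l(m_\theta,\cdot)$ changes (6) by at most $Cb$. Replacing $k_l(m_\theta,x)$ by $1_{\{l\ge\|x-m_\theta\|\}}$ then changes it by at most $C$. Only indicators remain, and integrating them gives

$$\big|S(x,\theta)-2\log\max\{s_\theta,\|x-m_\theta\|\}+\log s_\theta\big|\le Cb.\tag{7}$$

This is the claim, up to the value of $C$. $\square$

### B.3 Theorem 4

We need a deviation bound that holds at all length scales simultaneously. For equal weights, bounds of this kind go back to Sriperumbudur et al. (2009).

**Lemma 12.** *For fixed $w\in\mathbb R^n$,* $\ \mathbb E\sup_{l>0}\big\|\sum_iw_i\big(k_l(y_i,\cdot)-\mu^l_{\tilde{\mathbb P}}\big)\big\|_l\le C\|w\|_2$.

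*Proof.* By symmetrisation, it suffices to bound $\mathbb E\sup_l\|\sum_i\sigma_iw_ik_l(y_i,\cdot)\|_l$ for fixed $y_{1:n}$ and independent random signs $\sigma_i$.

Order the pairs $i<j$ by increasing $\|y_i-y_j\|$. Let $Z_p$ be the sum of $\sigma_i\sigma_jw_iw_j$ over the first $p$ pairs, and let $V_p$ be the corresponding sum of $w_i^2w_j^2$. The representation through $\xi$ shows that $\sum_{i<j}\sigma_i\sigma_jw_iw_jk_l(y_i,y_j)$ is a convex combination of the $Z_p$. Hence

$$\sup_l\Big\|\sum_i\sigma_iw_ik_l(y_i,\cdot)\Big\|_l^2\le\|w\|_2^2+2\max_p|Z_p|.$$

A polynomial $X$ of degree two in the signs satisfies $\mathbb EX^4\le81(\mathbb EX^2)^2$ (Bonami, 1970). Thus $\mathbb E(Z_q-Z_p)^4\le81(V_q-V_p)^2$ for all $p\le q$. By Theorem 1 of Móricz (1976), such a bound on the increments, with $V_p$ non-decreasing, implies $\mathbb E\max_pZ_p^4\le C\max_pV_p^2$. Since $V_p\le\|w\|_2^4$, Jensen's inequality completes the proof. $\square$

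The next argument follows Elder (2016), who used it for linear functions of the weights.

**Lemma 13.** *Let $w$ be Dirichlet with parameters summing to $a_0$, and suppose that $|F(w)-F(w')|\le\frac12\|w-w'\|_1$. Then $\Pr(F(w)>\mathbb EF(w)+t)\le e^{-2a_0t^2}$ for $t>0$.*

*Proof.* Given $w$, draw independent labels $J_1,J_2,\dots$ from $w$. The bounded martingale $M_j=\mathbb E[F(w)\mid J_{1:j}]$ converges to $F(w)$.

Given $J_{1:j}$, the vector $w$ is distributed as $(1-V)w'+Ve_{J_j}$. Here $e_i$ is the $i$-th basis vector, $w'$ has the law of $w$ given $J_{1:j-1}$, and $V\sim\mathrm{Beta}(1,a_0+j-1)$ is independent of $w'$. Changing $J_j$ therefore changes $M_j$ by at most $\mathbb EV=1/(a_0+j)$. The Azuma–Hoeffding inequality and $\sum_{j\ge1}(a_0+j)^{-2}\le1/a_0$ give the result. $\square$

**Lemma 14.** *Let $\mathcal F=\bigcup_l\{f\in\mathcal H_l:N_l(f)\le1\}$ and $\chi(\mathbb P)=\sup_{f\in\mathcal F}\int f\,d(\mathbb P-\tilde{\mathbb P})$. Then $\chi(\mathbb P)\le\zeta$ with probability at least $1-2e^{-u}$.*

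*Proof.* Let $O$ be the set of replaced indices. We have

$$\mathbb P-\tilde{\mathbb P}=\sum_{i=1}^nw_i(\delta_{y_i}-\tilde{\mathbb P})+\sum_{i\in O}w_i(\delta_{x_i}-\delta_{y_i})+\sum_{i=1}^T\tilde w_i(\delta_{\tilde x_i}-\tilde{\mathbb P}).$$

Functions in $\mathcal F$ oscillate by at most one. Averaging over the weights alone therefore gives

$$\mathbb E_w\chi(\mathbb P)\le Z+\epsilon+\frac{\alpha}{\alpha+n},\qquad Z=\mathbb E_w\sup_{f\in\mathcal F}\sum_{i=1}^nw_i\Big(f(y_i)-\int f\,d\tilde{\mathbb P}\Big).$$

By Lemma 12 and $\mathbb E\sum_iw_i^2\le2/n$, we have $\mathbb EZ\le C_0/\sqrt n$. Changing one $y_i$ changes $Z$ by at most $1/n$. McDiarmid's inequality then gives $Z\le\mathbb EZ+\sqrt{u/(2n)}$ with probability at least $1-e^{-u}$.

Conditionally on all the points, Lemma 13 applies to $\chi(\mathbb P)$ as a function of the weights. It gives $\chi(\mathbb P)\le\mathbb E_w\chi(\mathbb P)+\sqrt{u/(2n)}$ with probability at least $1-e^{-u}$. $\square$

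*Proof of Theorem 4.* Work on the event of Lemma 14, and write

$$D=\mathrm{MMD}_\Lambda(\tilde{\mathbb P},\mathbb P_\theta),\qquad\Delta=\mathrm{MMD}_\Lambda(\tilde{\mathbb P},\mathbb P_{\theta'}),\qquad H=\mathrm{MMD}_\Lambda(\mathbb P_\theta,\mathbb P_{\theta'}).$$

We may assume $\Delta<\infty$, and then $D\le\Delta+H<\infty$. By (4),

$$D^2-\Delta^2\le2\zeta\int N_l(f_l)\,\Lambda(dl).\tag{8}$$

Let $M=\min\{I,b\log(1/\zeta)\}$. Using (5) with $t=\zeta^2$, together with $\zeta<1/2$ and the total mass $I$, we obtain

$$\Lambda(\psi>\zeta^2)\le CK^2M,\qquad\int_{\{\psi\le\zeta^2\}}\psi\,d\Lambda\le CK^2\zeta^2M .$$

On $\{\psi>\zeta^2\}$ we use $N_l\le\sqrt2\|\cdot\|_l$ and the Cauchy–Schwarz inequality. On its complement we use Lemma 11(a). This gives

$$\int N_l(f_l)\,\Lambda(dl)\le CK\sqrt M\,H+KH^2+CK^3\zeta^2M .$$

Since $H\le D+\Delta$ and $K\zeta<1$, (8) becomes

$$(D-\Delta)(D+\Delta)\le2K\zeta(D+\Delta)^2+CK\zeta\sqrt M\,(D+\Delta)+CK^2\zeta^2M .$$

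If $D+\Delta\le K\zeta\sqrt M$, the theorem holds. Otherwise, dividing by $D+\Delta$ gives $D-\Delta\le2K\zeta(D+\Delta)+CK\zeta\sqrt M$, and rearranging completes the proof. $\square$

### B.4 Theorem 5

After rescaling by a power of two, the $J$ octaves make up $[2^{-J},1)$. We work on a line in $\mathbb R^d$.

Fix an integer $N\ge1$ and put $\delta=(2N)^{-b/2}$. For $1\le j\le N$, let $U_{j,+}$ and $U_{j,-}$ be uniform on the intervals of length $\delta$ starting at $8j-4$ and $8j$. For $\sigma\in\{\pm1\}^N$, let $\mathbb P_\sigma=N^{-1}\sum_jU_{j,\sigma_j}$.

We check (2) with $m=0$ and $s=9N$. The tail bound holds because the support lies in $[0,s]$. A ball of radius $r\ge1$ meets at most $2r$ intervals, so its mass is at most $\min\{1,18r/s\}\le2(r/s)^{1/b}$. A ball of radius $r<1$ meets at most one interval, so its mass is at most

$$N^{-1}(2r/\delta)^{1/b}=N^{-1}(2N)^{1/2}(18N)^{1/b}(r/s)^{1/b}\le2(r/s)^{1/b},$$

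where we used $b\ge10$.

For $\delta\le l<1$, we have $\mathrm{MMD}^2_l(U_{j,+},U_{j,-})\ge2e^{-1/2}-2e^{-9/2}\ge1$. Hence

$$\mathrm{MMD}_\Lambda^2(U_{j,+},U_{j,-})\ge M_N:=\Lambda([\delta,1))\ge c\min\{J,\ b\log(2N)\}.$$

*Case $\epsilon\ge n^{-1/2}$.* We use the standard two-point argument (see Chen et al., 2018). Take $N=\lceil1/\epsilon\rceil\le2/\epsilon$, and let $\sigma,\sigma'$ differ only in that $\sigma_1=1$ and $\sigma_1'=-1$. Put $t=(1-\epsilon)/(\epsilon N)\le1$. Contaminate $\mathbb P_\sigma$ by $tU_{1,-}+(1-t)\delta_0$, and $\mathbb P_{\sigma'}$ by $tU_{1,+}+(1-t)\delta_0$.

The two data distributions coincide, while the targets are at distance at least $\sqrt{M_N}/N$. For one of them, the error is at least $\epsilon\sqrt{M_N}/4$ with probability at least $1/2$.

*Case $\epsilon<n^{-1/2}$.* Take $N=2n$, draw $\sigma$ uniformly, and let $\mathbb Q=\tilde{\mathbb P}=\mathbb P_\sigma$. At least $n$ indices $j$ receive no observation. Given the data, their signs are independent and uniform. Let $\sigma'$ be obtained by redrawing these signs, and put $X=\mathrm{MMD}_\Lambda^2(\mathbb P_\sigma,\mathbb P_{\sigma'})$.

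Then $X$ is the squared Hilbert norm of $\sum_j(\sigma_j-\sigma_j')(U_{j,+}-U_{j,-})/(2N)$, summed over the unobserved indices. Expanding this sum gives, conditionally on the data, $\mathbb EX\ge M_N/(8n)$ and $\mathbb EX^2\le3(\mathbb EX)^2$. By the Paley–Zygmund inequality, $X\ge M_N/(16n)$ with probability at least $1/12$.

On this event, $\hat{\mathbb P}$ is at distance at least $\frac18\sqrt{M_N/n}$ from $\mathbb P_\sigma$ or from $\mathbb P_{\sigma'}$. The pairs $(\hat{\mathbb P},\sigma)$ and $(\hat{\mathbb P},\sigma')$ have the same law, so the first alternative has probability at least $1/24$. The same is then true for some fixed $\sigma$. $\square$

### B.5 Theorem 6

*Part (i).* Take $\kappa'$ with $\kappa(\Lambda)<\kappa'\le1/(8b)$. There is an $N$ such that the sums $W_j=\Lambda_j+\dots+\Lambda_{j+N}$ are positive and $\max\{\Lambda_j,\Lambda_{j+N}\}\le\kappa'W_j$ for all $j$. It follows that $W_{j\pm1}\ge(1-\kappa')W_j\ge2^{-1/(4b)}W_j$. Therefore, for all $i$ and $j$,

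$$\Lambda_i\le\kappa'\min\{W_i,W_{i-N}\}\le\kappa'\,2^{|i-j|/(4b)}\min\{W_j,W_{j-N}\}.$$

If $r$ lies in octave $j$, summing a geometric series gives

$$\int\min\{l/r,r/l\}^{1/(2b)}\,\Lambda(dl)\le Cb\kappa'\min\{W_j,W_{j-N}\}.\tag{9}$$

In particular $\int\psi\,d\Lambda<\infty$, so (1) converges absolutely.

Consider a pair $\theta,\theta_0$ with $\bar s/\underline s\ge2^{2N+4}$, and put $W=\Lambda([\underline s,\bar s))$. Let $r\in\mathcal E$ lie in octave $j$. Since $r\in[\underline s,\bar s]$, one of the two blocks of $N+1$ octaves adjacent to octave $j$ lies inside $[\underline s,\bar s)$. Hence $W>0$ and $\min\{W_j,W_{j-N}\}\le2W$. By (9),

$$\Psi:=\int\psi\,d\Lambda\le Cb\kappa'W .$$

We apply (4) with $\theta'=\theta_0$ and $\tilde{\mathbb P}=\mathbb P_{\theta_0}$, so that $\mathbb P-\tilde{\mathbb P}=\epsilon(\mathbb Q-\mathbb P_{\theta_0})$. With $H=\mathrm{MMD}_\Lambda(\mathbb P_\theta,\mathbb P_{\theta_0})$, Lemma 11(a) and (c) give

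$$L_{\mathbb P}(\theta)-L_{\mathbb P}(\theta_0)\ge H^2-2\epsilon(H^2+42\Psi)\ge(1-2\epsilon)W-74\Psi\ge(1-2\epsilon-Cb\kappa')W .$$

If the constant in the statement is large enough, the hypothesis on $\epsilon$ allows us to choose $\kappa'$ as above with the right-hand side positive. This proves (i), with $R=2^{2N+4}$.

*Part (ii).* The upper bound is (i) with $b=1$. We prove the lower bound in three steps.

**Step 1: Gaussian embeddings.** Let $\phi(v)=(1+v/d)^{-d/2}$, which is convex and decreasing. With $v=s^2/l^2$ and $v'=s'^2/l^2$,

$$\big\langle\mu^l_{\mathbb P_{m,s}},\mu^l_{\mathbb P_{m',s'}}\big\rangle_l=\phi(v+v')\exp\Big(-\frac{\|m-m'\|^2}{2l^2(1+(v+v')/d)}\Big).\tag{10}$$

Put $a(v)=\phi(v)-\phi(2v)$. For $v\le1$, we have $a(v)\ge v|\phi'(2)|\ge v/11$ and $1-\phi(v)\le v/2$. For $v\ge1$, we have $\phi(2v)/\phi(v)\le(1+\frac1{d+1})^{-d/2}\le\sqrt{2/3}$, so $a(v)\ge\phi(v)/6$. Since also $\phi(v)\ge e^{-v/2}$, it follows that

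$$|\phi(v)-1_{\{v\le1\}}|\le6a(v)\ \text{ for all }v>0,\qquad a(v)\ge\tfrac1{45}\ \text{ for }v\in[\tfrac14,4].\tag{11}$$

Define

$$G(s)=\int\big[\phi(1/l^2)-\phi(s^2/l^2)\big]\Lambda(dl),\qquad\lambda(s)=G(\sqrt2s)-G(s)=\int a(s^2/l^2)\,\Lambda(dl).$$

Both are finite by the integrability condition, $G$ is increasing, and $\lambda>0$. We use three properties of $G$.

- (G1) For $s\le s'$, $G(s')-G(s)\le\Lambda([s,s'))+6\lambda(s)+6\lambda(s')$. This follows from (11).
- (G2) $|G(\sqrt{s^2+t^2})-G(\sqrt{s'^2+t^2})|$ is at most $|G(s)-G(s')|$, and tends to zero as $t\to\infty$. This follows from the convexity of $\phi$ and dominated convergence.
- (G3) If $s'/s$ lies in a compact subset of $(0,\infty)$, then $|G(s')-G(s)|/\lambda(s)$ is bounded by a constant depending only on that set and $d$. Indeed, $|\phi(tv)-\phi(v)|$ is at most $|t-1|v/2$ for $v\le1$, and at most $\max\{1,t^{-d/2}\}\phi(v)$ for $v\ge1$. Both are bounded by multiples of $a(v)$.

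**Step 2: two contaminations.** Suppose that $\Lambda$ withstands $\epsilon$ with radius $R$, and put $\gamma=1-2\epsilon$. Take $\theta_0=(0,s_0)$ and $\mathbb Q=\mathcal N(0,(t^2/d)\,\mathrm{Id})$ with $t\ge0$. By (10), the integral (1) converges absolutely, and $L_{\mathbb P}(m,s)\ge L_{\mathbb P}(0,s)$. Up to an additive constant, $L_{\mathbb P}(0,s)$ equals

$$\Phi(s)=-G(\sqrt2s)+2(1-\epsilon)\,G\Big(\sqrt{s^2+s_0^2}\Big)+2\epsilon\,G\Big(\sqrt{s^2+t^2}\Big).$$

By (G2) and (G3), there is an $A=A(R,d)$ such that $\Phi(s)-\Phi(s_0)\ge-A\lambda(s_0)$ whenever $s/s_0\in[1/R,R]$. Since $\Lambda$ withstands $\epsilon$, this inequality holds for *all* $s$, $s_0$ and $t$.

First take $t=0$ and $s\le s_0$. The middle term of $\Phi$ is increasing in $s$, so we obtain

$$\lambda(s)\le\gamma\,[G(s_0)-G(s)]+(A+1)\lambda(s_0).\tag{12}$$

Next evaluate at $s'\ge s_0$ and let $t\to\infty$. Applying (G2) to the last two terms of $\Phi$ gives

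$$\lambda(s')\le\gamma\,[G(s')-G(s_0)]+(A+1)\lambda(s_0).\tag{13}$$

**Step 3: averaging over the true scale.** Let $s=2^j$ and $s'=2^{j+N+1}$. Add (12) and (13), and average over the $2N+2$ values $s_0=2^{j+i/2}$, $0\le i\le2N+1$. The sum of the $\lambda(s_0)$ telescopes to $G(s')-G(s)$. Hence

$$\lambda(s)+\lambda(s')\le\gamma_N\,[G(s')-G(s)],\qquad\gamma_N=\gamma+\frac{A+1}{N+1}.$$

Suppose that $\gamma<1/12$. For all large $N$, (G1) then gives

$$0<\lambda(s)+\lambda(s')\le2\gamma_N(\Lambda_j+\dots+\Lambda_{j+N})\qquad\text{for every }j.$$

By (11), $\Lambda_j\le45\lambda(s)$ and $\Lambda_{j+N}\le45\lambda(s')$. Letting $N\to\infty$ shows that $\kappa(\Lambda)\le90\gamma$. This also holds when $\gamma\ge1/12$, because $\kappa\le1$. Thus $1/2-\epsilon\ge\kappa(\Lambda)/180$. $\square$

### B.6 Corollary 7

If $I<\infty$, then $\kappa(\Lambda)\ge\max_j\Lambda_j/I>0$, and Theorem 6(ii) gives $\epsilon^*<1/2$.

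For the ladder $l^{\beta-1}dl$, scaling shows that $G(s)$ is a positive multiple of $s^\beta/\beta$, plus a constant. If $\beta>0$, letting $s'\to\infty$ in (13) gives $2^{\beta/2}-1\le\gamma$. If $\beta<0$, letting $s\to0$ in (12) gives $1-2^{\beta/2}\le\gamma$.

Now suppose that $\Lambda$ has finitely many length scales and $\epsilon>0$. In Step 2, fix $t=1$ and let $s_0\to0$. Up to a constant, $\Phi$ converges uniformly to

$$\int\big[\phi(2v)-2(1-\epsilon)\phi(v)-2\epsilon\,\phi(v+l^{-2})\big]\Lambda(dl),\qquad v=s^2/l^2 .$$

The derivative of the integrand in $v$ at zero is $2\epsilon[\phi'(0)-\phi'(l^{-2})]<0$. For any $R$, some fixed $s>0$ therefore beats every parameter of scale at most $Rs_0$ by a positive margin, once $s_0$ is small. So $\epsilon$ is not withstood.

For the median heuristic, use the same distributions with $\epsilon>1-1/\sqrt2$. The limiting law of $\|X-X'\|$ has an atom of size $(1-\epsilon)^2<1/2$ at zero, and a positive density on $(0,\infty)$. The selected length scale thus converges to a positive limit, and the previous argument applies. $\square$

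### B.7 Theorem 8

Let $\eta=w_1+\dots+w_r\sim\mathrm{Beta}(r,n-r)$. This is the law of the $r$-th smallest of $n-1$ independent uniform variables, so the claimed limit equals $\Pr(\eta>1/2)$.

*Upper bound.* Choose $\theta_0$ with centre 0 and scale 1. Let $R>\max\{1,2\max_{i>r}\|x_i\|\}$. Take $\theta\notin\Theta_R$ with centre $m$ and scale $s$, and put $M=\max\{s,\|m\|\}>R$.

For every $x$, we have $\max\{1,\|x\|\}\le(2M/s)\max\{s,\|x-m\|\}$. By (7),

$$S(x,\theta)-S(x,\theta_0)\ge-\log(M^2/s)-Cb .$$

For $i>r$, we have $\max\{s,\|x_i-m\|\}\ge M/2$, so $S(x_i,\theta)\ge\log(M^2/s)-Cb$. Hence

$$L_{\mathbb P}(\theta)-L_{\mathbb P}(\theta_0)\ge(1-2\eta)\log(M^2/s)-A,$$

where $A>0$ depends only on $b$ and $x_{r+1:n}$. Since $M^2/s>R$, escape requires $\eta\ge1/2-A/\log R$. The probability of this event tends to $\Pr(\eta>1/2)$.

*Lower bound.* Put $x_1=\dots=x_r=z$ with $\|z\|=2R$, and suppose that $\eta>1/2$. For $\theta\in\Theta_R$ with scale $s$, (7) gives

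$$\sum_iw_iS(x_i,\theta)\ge\eta(2\log R-\log s)+(1-\eta)\log s-Cb\ge\log R-Cb .$$

For parameters with centre $z$ and scale $s\to0$, the same sum is at most $(2\eta-1)\log s+O(1)$, which tends to $-\infty$. So $\mathbb P$ escapes. $\square$

### B.8 Corollary 9

Work on the event of Lemma 14, with $\theta=(m,s)$ and $\theta'=(m_0,s_0)$. Theorem 4 bounds $H=\mathrm{MMD}_\Lambda(\mathbb P_\theta,\mathbb P_{\theta'})$ in terms of $\zeta_0$. Lemma 11(c) and (5) give $\log\rho(\theta,\theta')\le H^2+C$, so $\rho(\theta,\theta')$ is bounded as well. Below, $A$ denotes constants that depend only on $\zeta_0$.

Put $h=(\|m-m_0\|+|s-s_0|)/s_0\le A$, $v=s^2/l^2$ and $v_0=s_0^2/l^2$. By (10) and Taylor's theorem, for some $v_*$ between $2v$ and $2v_0$,

$$\|f_l\|_l^2=(v-v_0)^2\phi''(v_*)+2\phi(v+v_0)\Big[1-\exp\Big(-\frac{\|m-m_0\|^2}{2l^2(1+(v+v_0)/d)}\Big)\Big].$$

Here $\phi''(t)=\frac14(1+2/d)(1+t/d)^{-d/2-2}$. For $p\in\{1,2\}$, all $t\ge0$ and all $d$,

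$$e^{-(p+1/2)t}\le(1+t/d)^{-d/2-p}\le\big(1+t/(2p+1)\big)^{-p-1/2}.$$

Since $v/v_0$ is bounded above and below, the upper estimate gives $\|f_l\|_l^2\le Ah^2\min\{v_0,v_0^{-1/2}\}$ for all $l$. The lower estimate gives $\|f_l\|_l^2\ge h^2/A$ when $v_0\in[1,4]$. Integrating against $dl/l$ and using (8) with $\Delta=0$, we obtain

$$h^2/A\le H^2\le2\sqrt2\,\zeta\int\|f_l\|_l\,\frac{dl}l\le A\zeta h .$$

Hence $h\le A\zeta$. $\square$
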